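\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{{\llbracket N \rrbracket}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PSR}{\mathcal{P}_{SR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trunc}{trunc}
\DeclareMathOperator{\vct}{vec}

\begin{document}

\title[Tight SDPs under unique recovery]{Semidefinite programming solves rank-one tensor completion for every mask with unique recovery}
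\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real rank-one tensor of size $n_1\times\dots\times n_d$ is to be reconstructed from nonzero entries observed on a mask $\Omega$. Let $n=\sum_k n_k$ and $N=\prod_k n_k$. Cifuentes and Li proved that a semidefinite program (SDP) with a matrix of order $N+1$ succeeds when $\Omega$ satisfies a condition called SR-propagation. We replace this condition by the weakest possible one, uniqueness of the completion. From the mask alone we construct, in polynomial time, a moment relaxation with $O(n^2\log n)$ blocks of order at most three that is tight for all such tensors. As a function of $n$, this size is optimal among moment relaxations up to a factor $O(\log^2 n)$. A new relaxation is unavoidable: we show that the original one is tight for all tensors only under SR-propagation. For random masks in balanced formats of fixed order, the number of observations needed drops from at least order $\sqrt N$ to $O(n\log n)$. Under small noise $\epsilon$, a penalized version still has a rank-one solution, with error $\kappa\|\epsilon\|+O(\|\epsilon\|^2)$, where no estimator can improve the constant $\kappa$.
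\end{abstract}

\maketitle

\section{Introduction}

Tensor completion asks for the missing entries of a low-rank array. The rank-one case is a basic test for convex methods, because the masks that determine the answer are known exactly. One can therefore compare what a relaxation recovers with what is recoverable at all.

Let $T\in\RR^{n_1\times\dots\times n_d}$ have rank one, and suppose that its entries on a mask $\Omega$ are given and nonzero. Put $n:=n_1+\dots+n_d$ and $N:=n_1\cdots n_d$. Cifuentes and Li \cite{CL} introduced a \emph{semidefinite programming} (SDP) relaxation of the completion problem, recalled below as \eqref{eq:E}, together with a chain of conditions on the mask:
\begin{equation}\label{eq:chain}
\text{SR-propagation}\Rightarrow\text{S-propagation}\Rightarrow
\text{GS-propagation}\Rightarrow\text{unique recovery}.
\end{equation}
Their main theorem \cite[Thm.~3]{CL} says that \eqref{eq:E} is tight under SR-propagation. For matrices the four conditions coincide. For $d\ge3$ they do not, and the gap is large: in balanced formats of fixed order, a random mask needs about $n^{d/2}$ entries for the first condition and only $O(n\log n)$ for the last.

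Is there a small SDP relaxation that is tight under unique recovery alone? In this paper we show that there is, for every order $d$. The relaxation is indexed by a small set of Laurent monomials adapted to the mask. The observed values are not used to build it. As in \cite{CL}, they only prescribe the first two moments of the observed entries.

\subsection*{Contributions}
Our main result, Theorem~\ref{thm:main}, gives for every mask with unique recovery a tight relaxation with $O(n^2\log n)$ positive semidefinite (PSD) blocks of order at most three. By comparison, the matrix in \eqref{eq:E} has $(N+1)^2$ entries. Such blocks can also be appended to \eqref{eq:E}, making it tight under unique recovery with its objective unchanged (Corollary~\ref{cor:E}). The proof rests on a new rule, \emph{midpoint propagation}, and on a maximum principle for it.

Two converses complement this result. First, \eqref{eq:E} is tight for all tensors only if SR-propagation holds, even after a fixed reweighting (Theorem~\ref{thm:converse}). Second, in the format $2\times\dots\times2$, almost all minimal masks require at least a constant times $n^2/\log n$ moment variables (Theorem~\ref{thm:size}).

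For noisy data, Theorem~\ref{thm:noise} again assumes only unique recovery. It shows that the relaxation solves a regularized rank-one least squares problem exactly, and that its error has the best possible leading constant. All our results are theoretical. The monomials have polynomial but high degree, and we make no claim about numerical performance.

\subsection*{Related works}
The closest work is \cite{CL}. Besides the theorem above, its first version shows that under S- or GS-propagation there are weights, which may depend on the tensor, for which a weighted form of \eqref{eq:E} is tight. For noisy data it assumes SR-propagation. The error bound is $O(\sqrt{\|\epsilon\|})$ in the first version and $O(\|\epsilon\|)$ in the revised one. The revision also obtains SR-propagation from $O(\sqrt{N\log n})$ random entries, under a mild condition on the dimensions.

Cosse and Demanet \cite{CD} proved that the second Lasserre level completes every uniquely recoverable rank-one matrix; see also \cite{AKY}. Their tensor result uses a condition stronger than SR-propagation, as explained in \cite{CL}. Relaxations for order three appear in \cite{ZNPZ,NTZ}. Zhang, Dumitriu and Nie \cite{ZDN} give a stable recursive algorithm for any order, under a hypothesis strictly stronger than uniqueness. Baumbach and Bender \cite{BB} prove that a moment hierarchy on toric varieties terminates for general sparse systems with finitely many real solutions. Sum-of-squares guarantees for incoherent tensors and random masks are given in \cite{BM,PS}.

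Exact rank-one completion is already solvable by linear algebra \cite{KKKR,SSZ,GL}. Applied to a minimal subset of the observations, that method also has error $O(\|\epsilon\|)$ for small noise. Uniqueness from $O(n\log n)$ random entries is known as well \cite{HT}. What is new here is a small convex relaxation that covers all these masks and certifies global optimality under noise. We do use linear algebra on the mask to choose the monomials. For this reason the degree lower bounds for parity equations \cite{Gri,Sch} do not apply.

Several tools are borrowed. Midpoint propagation extends Reznick's mediated sets \cite{Rez} by allowing translations. Our binary trees of midpoints are the standard device for representing geometric means \cite{BN,MW}. That a few monomials of high degree can outperform a degree hierarchy is a theme of \cite{FSP}. Persistence of tightness under small perturbations is studied in general in \cite{CAPT}. Our size bound combines the pseudo-moments of \cite{Gri,Sch} with Shannon's circuit counting argument.

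\subsection*{Notation}
We assume $d\ge2$ and $n_k\ge2$ for all $k$. Let $[m]:=\{1,\dots,m\}$, $\NN:=[n_1]\times\dots\times[n_d]$, and $r:=n-d+1$. Tuples in $\NN$ are denoted $\alpha,\beta$. The standard basis of $\ZZ^r$ is $e_1,\dots,e_r$. Let $\RR^*:=\RR\setminus\{0\}$, and for $s\in(\RR^*)^r$ and $\gamma\in\ZZ^r$ let $s^\gamma:=\prod_i s_i^{\gamma_i}$. For $S\subseteq\ZZ^r$ let $2S:=\{2v:v\in S\}$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. The map $\trunc$ rounds each coordinate toward zero.

\section{Monomial coordinates and unique recovery}

In this section we fix coordinates on rank-one tensors and recall when the completion is unique.

A rank-one tensor without zero entries has exactly one factorization $T=u^{(1)}\otimes\dots\otimes u^{(d)}$ with $u^{(k)}_1=1$ for $k\ge2$. Collect the other $r$ coordinates of the factors in a vector $t\in(\RR^*)^r$, and write $T=T(t)$. Then
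\[
T_\alpha=t^{a_\alpha},\qquad \alpha\in\NN,
\]
where the exponents $a_\alpha\in\{0,1\}^r$ are distinct, nonzero, and have at most $d$ ones.

A mask satisfies \emph{unique recovery} if any nonzero values on it have at most one real rank-one completion. We use the following known criterion \cite{SSZ}, \cite[Prop.~1]{CL}.

\begin{proposition}\label{prop:unique}
A mask $\Omega$ satisfies unique recovery if and only if the vectors $a_\alpha$, $\alpha\in\Omega$, span $\FF_2^r$ modulo two.
\end{proposition}

The statement in \cite{CL} uses indicator vectors of length $n$. Their $d-1$ additional coordinates are integer linear functions of $a_\alpha$, so the two forms are equivalent.

A mask with unique recovery uses every index of every mode. Hence nonzero observations force all entries of $T$ to be nonzero. For such a mask we fix $\alpha_1,\dots,\alpha_r\in\Omega$ whose exponents $a_j:=a_{\alpha_j}$ form a basis modulo two, and we let $A$ be the matrix with columns $a_1,\dots,a_r$. Its determinant is odd, so $|\det A|\ge1$.

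\section{Propagation under unique recovery}

This section has three parts. We first recall SR-propagation and define midpoint propagation. We then show that the latter is available for every mask with unique recovery. Finally, we compare the hypotheses for random masks.

\subsection{Propagation conditions}

\subsubsection{Square restricted (SR) propagation}
Four distinct tuples form a \emph{square} $\{\alpha,\beta;\alpha',\beta'\}$ if $a_\alpha+a_\beta=a_{\alpha'}+a_{\beta'}$. Equivalently, $\{\alpha_k,\beta_k\}=\{\alpha'_k,\beta'_k\}$ in every mode $k$. Following \cite{CL}, let $\PSR(\Omega)$ be the smallest superset of $\Omega$ with the following property: if $\{\alpha,\beta;\alpha',\beta'\}$ is a square with $\alpha,\alpha'\in\Omega$ and $\beta\in\PSR(\Omega)$, then $\beta'\in\PSR(\Omega)$. The mask satisfies \emph{SR-propagation} if $\PSR(\Omega)=\NN$.

\begin{example}[SR fails]\label{ex:cube}
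Let $\NN=[2]^4$ and $\Omega=\{1111,1222,2122,2212,2221\}$, with exponents $a_1,\dots,a_5$ in this order. Here $|\det A|=3$, so unique recovery holds. The exponent $a:=a_{2222}$ satisfies
\[
3a=a_2+a_3+a_4+a_5-a_1,
\]
so finding $T_{2222}$ requires a cube root. Completing squares only produces integer combinations of $a_1,\dots,a_5$. Therefore $2222\notin\PSR(\Omega)$.
\end{example}

\subsubsection{Midpoint (M) propagation}
Our rule acts on exponents in $\ZZ^r$, which need not correspond to tensor entries. Let $S\subseteq\ZZ^r$ be finite, with $0\in S$. For $v,u\in S$ we allow two kinds of \emph{moves} $v\to u$:
\begin{itemize}
\item a \emph{translation}, if $u-v\in\{\pm a_1,\dots,\pm a_r\}$;
\item a \emph{midpoint move}, if $2v-u\in S$.
\end{itemize}
The set $S$ satisfies \emph{M-propagation with depth $\mu$} if from each of its points one can reach $0$ by a sequence of moves, at most $\mu$ of which are midpoint moves.

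In a midpoint move, the point $2v-u$ is only required to lie in $S$. Its own route to $0$ may depend on $v$. This freedom is what allows roots to be extracted.

\begin{example}[M holds]
In Example~\ref{ex:cube}, let $S$ consist of $0,a,2a,3a$ and the partial sums of $a_2+a_3+a_4+a_5$. Translations lead from $3a$ through the partial sums to $0$. Moreover, $a\to0$ and $2a\to3a$ are midpoint moves. So $S$ satisfies M-propagation with depth one.
\end{example}

\subsection{From unique recovery to M-propagation}
In general $\det A$ and the entries of $A^{-1}$ can be exponentially large. Nevertheless, small propagating sets always exist.

\begin{theorem}\label{thm:M}
Let $\Omega$ satisfy unique recovery, and let $Q\subseteq\ZZ^r$ be a set of vectors of $\ell_1$-norm at most $r^2$. In time polynomial in $r$ and $|Q|$ one can compute from $A$ and $Q$ a set $S=-S\supseteq Q$ that satisfies M-propagation with depth $\mu$, where
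\[
|S|=O\Big(\big(r^2+\textstyle\sum_{\rho\in Q}|\supp\rho|\big)\log r\Big),\qquad
2^\mu\le r^{O(1)}\|A^{-1}\|,
\]
and every point of $S$ has $\ell_1$-norm $O(r^9)$. The implied constants are absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:M}.
\end{proof}

\subsection{Random observations}
The next proposition measures the distance between the two ends of \eqref{eq:chain}. Part (i) is included for completeness; sharper asymptotics for balanced formats are in \cite{HT}.

\begin{proposition}\label{prop:random}
Let $\Omega$ consist of $\nu$ independent uniform samples from $\NN$, and let $n_{\max}:=\max_k n_k$.
\begin{enumerate}
\item[(i)] If $\nu\ge3n_{\max}\log N$, unique recovery holds with probability at least $1-2/(N-1)$.
\item[(ii)] A fixed tuple lies in $\PSR(\Omega)$ with probability at most $(\nu+2^d\nu^2)/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:random}.
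\end{proof}

\section{SDP relaxation for exact completion}

We begin with the relaxation and the main theorem, and then state the two converses. After collecting some facts about moment blocks, we prove the main theorem.

\subsection{Relaxation and main theorem}
The relaxation of Cifuentes and Li, in a vector $x$ and a symmetric matrix $X$ indexed by $\NN$, is
\begin{equation}\label{eq:E}\tag{SDP-E}
\begin{aligned}
\min_{x,X}\quad&\tr(X)\\
\text{s.t.}\quad&x_\alpha=T_\alpha,\quad X_{\alpha,\alpha}=T_\alpha^2\qquad\forall\alpha\in\Omega,\\
&X_{\alpha,\beta}=X_{\alpha',\beta'}\qquad\text{for every square }\{\alpha,\beta;\alpha',\beta'\},\\
&\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0.
\end{aligned}
\end{equation}
It is \emph{tight} if its only optimal solution is $x=\vct(T)$, $X=xx^T$. Its PSD matrix is the moment matrix of the monomials $1$ and $t^{a_\beta}$, $\beta\in\NN$. We allow other monomials, and several small matrices in place of one large matrix.

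A \emph{scheme} for $\Omega$ is a pair $(V,\cB)$. Here $V\subseteq\ZZ^r$ is a finite set that contains $0$, all $e_i$, and all $a_\alpha$ with $\alpha\in\Omega$. The finite family $\cB$ consists of finite subsets of $\ZZ^r$, called \emph{blocks}, and each pair $\{0,\gamma\}$ with $\gamma\in V$ lies in some block. Let
\[
E:=\{u+v:\ u,v\in B\text{ for some }B\in\cB\}.
\]
For each $\gamma\in E$ we introduce a variable $y_\gamma$, which stands for $t^\gamma$, and we set
\[
\cK:=\big\{y\in\RR^E:\ y_0=1,\ \ (y_{u+v})_{u,v\in B}\succeq0\ \ \forall B\in\cB\big\}.
\]
Given positive weights $w\in\RR^V$, for instance $w\equiv1$, our relaxation is
\begin{equation}\label{eq:M}\tag{SDP-M}
\begin{aligned}
\min_{y\in\cK}\quad&\sum_{\gamma\in V}w_\gamma\,y_{2\gamma}\\
\text{s.t.}\quad&y_{a_\alpha}=T_\alpha,\quad y_{2a_\alpha}=T_\alpha^2\qquad\forall\alpha\in\Omega.
\end{aligned}
\end{equation}
It is \emph{tight} if its only optimal solution is $(t^\gamma)_{\gamma\in E}$. In that case every block has rank one, and the factors of $T$ are read off as $t_i=y_{e_i}$.

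\begin{theorem}\label{thm:main}
Let $\Omega$ satisfy unique recovery. From $\Omega$ alone one can compute, in time polynomial in $n$ and $|\Omega|$, a scheme with the following properties.
\begin{enumerate}
\item[(i)] It has $O((n^2+d|\Omega|)\log n)$ blocks. Each has at most three elements, of $\ell_1$-norm $O(n^9)$.
\item[(ii)] For every rank-one $T$ with nonzero observed values and all positive weights, \eqref{eq:M} is tight. Moreover, every feasible point has $y_\gamma=t^\gamma$ for all $\gamma\in V$.
\end{enumerate}
In particular, keeping only the observations $\alpha_1,\dots,\alpha_r$ gives a tight relaxation with $O(n^2\log n)$ blocks and variables.
\end{theorem}

The hypothesis cannot be weakened, since without it the data do not determine $T$. The theorem also strengthens the original program directly.

\begin{corollary}\label{cor:E}
Let $\Omega$ satisfy unique recovery. One can add to \eqref{eq:E} a total of $O(N+n^2\log n)$ variables, linear equations and PSD constraints of order at most three, depending only on $\Omega$, with the following effect. For every rank-one $T$ with nonzero observed values, the minimum of $\tr(X)$ is attained, and all minimizers have $x=\vct(T)$ and $X=xx^T$.
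\end{corollary}

\subsection{Limits of the relaxations}
The first converse explains why \eqref{eq:E} has to be modified. Together with \cite[Thm.~3]{CL}, it shows that SR-propagation characterizes the masks on which \eqref{eq:E} is always tight.

\begin{theorem}\label{thm:converse}
Fix $\beta\in\NN$ and positive weights $w\in\RR^\NN$. There is a positive rank-one tensor $T$ such that \eqref{eq:E}, with objective $\sum_\alpha w_\alpha X_{\alpha,\alpha}$, fails to be tight for every mask with $\beta\notin\PSR(\Omega)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

By Proposition~\ref{prop:random}, for fixed $d$ the program \eqref{eq:E} fails on this tensor with high probability when $\nu=o(\sqrt N)$. In contrast, $O(n\log n)$ samples make \eqref{eq:M} tight for all tensors at once, with high probability.

The second converse shows that a size bound in terms of $n$, valid for all $d$, cannot have exponent less than two. It says nothing about fixed $d$.

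\begin{theorem}\label{thm:size}
Let $\NN=[2]^d$, so that $n=2d$. Among the masks of size $r$ with unique recovery, a fraction tending to one as $d\to\infty$ has the following property. Every scheme, with blocks of any size, for which \eqref{eq:M} is tight at the all-ones tensor has $|E|>d^2/(8\log_2d)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

\subsection{Background on moment blocks}
For $y\in\cK$ we write, whenever the variables involved exist,
\[
z_\gamma:=y_\gamma-1,\qquad g_\gamma:=y_{2\gamma}-2y_\gamma+1=z_{2\gamma}-2z_\gamma .
\]
These quantities measure the deviation of $y$ from the moments of the all-ones tensor. We also put
\[
G:=\sum_{\gamma\in V}g_\gamma,\qquad H:=\sum_{\alpha\in\Omega}g_{a_\alpha}.
\]

\begin{lemma}\label{lem:blocks}
Let $y\in\cK$.
\begin{enumerate}
\item[(a)] For $s\in(\RR^*)^r$, the rescaled vector $(y_\gamma/s^\gamma)_{\gamma\in E}$ lies in $\cK$.
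\item[(b)] If $u,v$ lie in a common block, then $z_{2u}+z_{2v}\ge2z_{u+v}$.
\item[(c)] If $0,u,v$ lie in a common block, then $z_u^2\le g_u$ and $|z_{u+v}-z_u-z_v|\le\sqrt{g_ug_v}$.
\end{enumerate}
The points need not be distinct. In particular, $0\le H\le G$.
\end{lemma}
\begin{proof}
Rescaling acts on each block by a diagonal congruence, which gives (a). Write a block as a Gram matrix, $y_{u+v}=\langle p_u,p_v\rangle$. Then (b) says $\|p_u-p_v\|^2\ge0$. In (c) we have $\|p_0\|=1$ and
\[
g_u=\|p_u-p_0\|^2,\quad z_u=\langle p_u-p_0,p_0\rangle,\quad
z_{u+v}-z_u-z_v=\langle p_u-p_0,p_v-p_0\rangle,
\]
so both bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:proof}
We first construct the scheme. Since $a_1,\dots,a_r$ form a basis modulo two, Gaussian elimination gives sets $C_i\subseteq[r]$ and vectors $h_i\in\ZZ^r$ with
\begin{equation}\label{eq:sign}
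e_i=2h_i+\sum_{j\in C_i}a_j,\qquad i\in[r].
\end{equation}
Note that $\|h_i\|_1\le(1+r^2)/2\le r^2$. Apply Theorem~\ref{thm:M} to
\[
Q:=\{e_i,h_i:i\in[r]\}\cup\{a_\alpha:\alpha\in\Omega\}
\]
to obtain $S$ and $\mu$, with $|S|=O((r^2+d|\Omega|)\log r)$. Give midpoint moves length one and translations length zero, and compute a shortest path tree directed toward $0$. This selects one move $v\to\pi(v)$ for each $v\in S\setminus\{0\}$. From any point, the selected moves reach $0$ in fewer than $|S|$ steps, at most $\mu$ of which are midpoint moves.

We form two kinds of \emph{chains} in $\ZZ^r$:
\begin{itemize}
\item for each selected translation, the three points $2v,\ v+\pi(v),\ 2\pi(v)$;
\item for each $i\in[r]$, the partial sums in \eqref{eq:sign}, from $2h_i$ to $e_i$.
\end{itemize}
Every chain starts in $2S$ and has at most $r$ steps. Two consecutive points of a chain form a pair $\{\gamma,\gamma+a_j\}$, which we call a \emph{link}. Let $V$ be the union of $2S$, all chains, and $\{a_\alpha:\alpha\in\Omega\}$. The blocks are
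\begin{enumerate}
\item[(B1)] $\{0,\gamma\}$ for each $\gamma\in V$;
\item[(B2)] $\{0,a_j,\gamma\}$ for each link $\{\gamma,\gamma+a_j\}$;
\item[(B3)] $\{\pi(v),\,2v-\pi(v)\}$ for each selected midpoint move;
\item[(B4)] $\{v,-v\}$ for each $v\in S$.
\end{enumerate}
There are $O(|S|+r^2)$ blocks, so this scheme satisfies part (i) of the theorem. Inspecting the four types shows that $E=V\cup2V$. By Lemma~\ref{lem:blocks}(c), it follows that for $y\in\cK$,
\begin{equation}\label{eq:G0}
G=0\quad\Longrightarrow\quad y_\gamma=1\ \text{ for all }\gamma\in E.
\end{equation}

The next lemma is the key to both the exact and the noisy results. It does not assume the observation constraints.

\begin{lemma}\label{lem:key}
Let $\Gamma:=2^{\mu+1}|S|+r$. For every $y\in\cK$ there is a linear form $\ell$ on $\RR^r$ such that $\ell(a_j)=z_{a_j}$ for $j\in[r]$ and
\[
|z_\gamma-\ell(\gamma)|\le\Gamma\sqrt{GH}\qquad\forall\gamma\in V.
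\]
\end{lemma}
\begin{proof}
Since $A$ is invertible, the conditions $\ell(a_j)=z_{a_j}$ define $\ell$. Put $\phi(\gamma):=z_\gamma-\ell(\gamma)$ and $\delta:=\sqrt{GH}$. We have $g_{a_j}\le H$, and $g_\gamma\le G$ for $\gamma\in V$. So (B2) and Lemma~\ref{lem:blocks}(c) give
\begin{equation}\label{eq:link}
|\phi(\gamma+a_j)-\phi(\gamma)|\le\delta\qquad\text{for every link.}
\end{equation}

Define $f(v):=\phi(2v)$ on $S$, so that $f(0)=0$. For a selected translation, \eqref{eq:link} gives $|f(v)-f(\pi(v))|\le2\delta$. For a selected midpoint move, (B3), Lemma~\ref{lem:blocks}(b) and the linearity of $\ell$ give
\[
2f(v)\le f(\pi(v))+f(2v-\pi(v)).
\]
Hence the nonnegative function $\psi:=\max_S f-f$ satisfies
\[
\psi(\pi(v))\le
\begin{cases}
\psi(v)+2\delta&\text{for a translation,}\\
2\psi(v)&\text{for a midpoint move.}
\end{cases}
\]
Start at a maximizer of $f$, where $\psi=0$, and follow the selected moves to $0$. This yields
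\[
\max_S f=\psi(0)\le2^{\mu+1}|S|\,\delta .
\]
On the other hand, (B4) and Lemma~\ref{lem:blocks}(b) give $f(v)\ge-f(-v)\ge-\max_Sf$. Therefore $|\phi|\le2^{\mu+1}|S|\delta$ on $2S$. By \eqref{eq:link}, we get $|\phi|\le\Gamma\delta$ on every chain.

It remains to treat $a_\alpha$ for $\alpha\in\Omega$. Here $2\phi(a_\alpha)=\phi(2a_\alpha)-g_{a_\alpha}$, where $2a_\alpha\in2S$ and $0\le g_{a_\alpha}\le H\le\delta$. So $|\phi(a_\alpha)|\le\Gamma\delta$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (ii) remains. By Lemma~\ref{lem:blocks}(a) we may rescale by $t$. This replaces $T$ by the all-ones tensor and $w_\gamma$ by $w'_\gamma:=w_\gamma t^{2\gamma}>0$. A feasible point now has $H=0$ and $z_{a_j}=0$ for all $j$. In Lemma~\ref{lem:key} we thus have $\ell=0$, so $z_\gamma=0$ for all $\gamma\in V$. This is the claim about feasible points. The objective then equals $\sum_{\gamma\in V}w'_\gamma(1+g_\gamma)$. The point $y\equiv1$ is feasible, and by \eqref{eq:G0} it is the only minimizer.
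\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:E}]
Take the scheme of Theorem~\ref{thm:main} for the mask $\{\alpha_1,\dots,\alpha_r\}$. Suppose that $\beta\in\NN$ has an index $\beta_k\ne1$ with $k\ge2$. Resetting one such index to $1$ gives a tuple $\beta'$ with $a_\beta=a_{\beta'}+e_i$ for some $i$. Add the block $\{0,e_i,a_{\beta'}\}$. For all other $\beta$, the exponent $a_\beta$ is a unit vector and lies in $V$. Now append to \eqref{eq:E} the constraints
\[
y\in\cK,\qquad y_{a_\beta}=x_\beta\ \ (\beta\in\NN),\qquad
y_{2a_j}=X_{\alpha_j,\alpha_j}\ \ (j\in[r]).
\]
The moments of $T$ remain feasible. Since $e_i,2e_i\in V$, Theorem~\ref{thm:main} shows that every feasible $y$, rescaled by $t$, has $z_{e_i}=g_{e_i}=0$. Lemma~\ref{lem:blocks}(c) then gives $z_{a_\beta}=z_{a_{\beta'}}$, and by induction all $z_{a_\beta}$ vanish. So $x=\vct(T)$. As $X\succeq xx^T$, the trace is minimal exactly when $X=xx^T$.
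\end{proof}

\section{SDP relaxation for noisy completion}

In this section we show that the same scheme handles noise. We first state the result and then prove it.

\subsection{Relaxation and main theorem}
The data are now $T^\epsilon_\alpha=T_\alpha+\epsilon_\alpha$ for $\alpha\in\Omega$. We use the scheme of Section~\ref{s:proof} for the whole mask. As in \cite{CL}, the observation constraints become a penalty. For $\eta>0$ consider
\begin{equation}\label{eq:N}\tag{SDP-MN}
\min_{y\in\cK}\ \ \sum_{\alpha\in\Omega}\big(y_{2a_\alpha}-2T^\epsilon_\alpha y_{a_\alpha}+(T^\epsilon_\alpha)^2\big)
+\eta\sum_{\gamma\in V}w_\gamma\,y_{2\gamma}.
\end{equation}
This relaxes the nonconvex problem of minimizing
\[
F(s):=\|T(s)_\Omega-T^\epsilon\|^2+\eta\sum_{\gamma\in V}w_\gamma s^{2\gamma},\qquad s\in(\RR^*)^r.
\]
The tangent space to the rank-one tensors at $T$ is the image of the map $J:\RR^r\to\RR^\NN$ with $(J\xi)_\beta:=T_\beta\langle a_\beta,\xi\rangle$. Its restriction $J_\Omega$ to the observed entries is injective, since $A$ is invertible. Define the condition number
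\[
\kappa:=\max_{\xi\ne0}\ \|J\xi\|/\|J_\Omega\xi\|.
\]

\begin{theorem}\label{thm:noise}
Let $\Omega$ satisfy unique recovery, and let $T$ have rank one and nonzero entries. Let $\vartheta>0$ be the constant in \eqref{eq:theta} below.
\begin{enumerate}
\item[(i)] If $0<\eta\le\vartheta^2$ and $\|\epsilon\|\le\vartheta\sqrt\eta$, then \eqref{eq:N} has a unique optimal solution. It equals $(s^\gamma)_{\gamma\in E}$, where $s$ is the unique global minimizer of $F$, and
\[
\|T(s)-T\|\le\kappa\|\epsilon\|+O(\eta).
\]
For $0<\|\epsilon\|\le\vartheta^2$ and $\eta=\|\epsilon\|^2/\vartheta^2$, this bound is $\kappa\|\epsilon\|+O(\|\epsilon\|^2)$.
\item[(ii)] For every estimator and all small $\delta>0$, there are a rank-one tensor within $O(\delta)$ of $T$ and a noise vector of norm at most $\delta$ for which the error is at least $\kappa\delta-O(\delta^2)$.
\end{enumerate}
The constant $\vartheta$ and the implied constants depend only on $\Omega$, $T$ and $w$.
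\end{theorem}

To define $\vartheta$, let $\Gamma$ be as in Lemma~\ref{lem:key} and put
\begin{gather*}
m:=\min_{\alpha\in\Omega}|T_\alpha|,\qquad \sigma:=m/\|A^{-1}\|,\qquad D:=\max_{\gamma\in V}\|\gamma\|,\\
\tau:=\sum_{\gamma\in V}w_\gamma t^{2\gamma},\qquad
\omega:=\min_{\gamma\in V}w_\gamma t^{2\gamma},\qquad \Lambda:=3+4\tau D/\sigma .
\end{gather*}
Then
\begin{equation}\label{eq:theta}
\vartheta:=\min\Big\{1,\ \frac{\sigma}{9D\Lambda},\ \frac{m\sqrt\omega}{8\Gamma(\Lambda\|T_\Omega\|+\tau)}\Big\}.
\end{equation}

\begin{remark}
For tensors with entries $\pm1$ and $w\equiv1$, we have $\tau=|V|$ and $\omega=1$. Then $1/\vartheta$ is bounded by a polynomial in $n$, $|\Omega|$ and $\|A^{-1}\|$. For other tensors, $\tau$ and $1/\omega$ can be exponentially large when $w\equiv1$. Weights computed from the data avoid this. Let $\hat t$ be the positive solution of $\hat t^{a_j}=|T^\epsilon_{\alpha_j}|$, $j\in[r]$, and take $w_\gamma:=\hat t^{-2\gamma}$. If $\|\epsilon\|\le\sigma/(2D)$, which is at most $m/2$, then $\|\log\hat t-\log|t|\|\le2\|\epsilon\|/\sigma\le1/D$. Hence $\tau\le8|V|$ and $\omega\ge1/8$, and $1/\vartheta$ is bounded by a polynomial in $n$, $|\Omega|$, $\|A^{-1}\|$, $\|T_\Omega\|$ and $1/m$.
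\end{remark}

\subsection{Proof of Theorem~\ref{thm:noise}}
We first find a stationary point of $F$ near $t$. Lemma~\ref{lem:key} will then show that it is optimal for the relaxation. For $\xi\in\RR^r$, let $t(\xi)$ have coordinates $t_i\exp(\xi_i)$.

\begin{lemma}\label{lem:stat}
Under the hypotheses of Theorem~\ref{thm:noise}(i), there is $s=t(\xi)$ with $\|\xi\|\le2\Lambda\vartheta\sqrt\eta/\sigma$ such that $\tilde T:=T(s)$ satisfies
\begin{gather}
\|\tilde T_\Omega-T^\epsilon\|\le\Lambda\vartheta\sqrt\eta,\qquad
\tfrac12\le s^{2\gamma}/t^{2\gamma}\le2\quad\forall\gamma\in V,\label{eq:near}\\
\sum_{\alpha\in\Omega}\tilde T_\alpha(\tilde T_\alpha-T^\epsilon_\alpha)\,a_\alpha
+\eta\sum_{\gamma\in V}w_\gamma s^{2\gamma}\,\gamma=0.\label{eq:stat}
\end{gather}
\end{lemma}
\begin{proof}
Let $\xi$ minimize $F(t(\xi))$ on the ball $\|\xi\|\le1/(4D)$. On this ball $|\langle\gamma,\xi\rangle|\le1/4$ for $\gamma\in V$, which gives the second part of \eqref{eq:near}. Put $\Delta:=\|\tilde T_\Omega-T_\Omega\|$. Since $|\exp(x)-1|\ge|x|/2$ for $|x|\le1/4$, we have
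\[
\Delta\ge\tfrac m2\|A^T\xi\|\ge\tfrac\sigma2\|\xi\|.
\]
From $F(s)\le F(t)$ and $1-\exp(x)\le|x|$ we obtain
\[
\Delta^2-2\Delta\|\epsilon\|\le\|\tilde T_\Omega-T^\epsilon\|^2-\|\epsilon\|^2
\le2\eta\tau D\|\xi\|\le4\eta\tau D\Delta/\sigma .
\]
Thus $\Delta+\|\epsilon\|\le3\|\epsilon\|+4\eta\tau D/\sigma\le\Lambda\vartheta\sqrt\eta$, because both $\|\epsilon\|$ and $\eta$ are at most $\vartheta\sqrt\eta$. This proves the first part of \eqref{eq:near} and the bound on $\|\xi\|$. By \eqref{eq:theta}, that bound is at most $2/(9D)<1/(4D)$. So $\xi$ is interior to the ball and the gradient in $\xi$ vanishes, which is \eqref{eq:stat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
(i) Let $s$ be given by Lemma~\ref{lem:stat}. Take any point of $\cK$, and let $z,g,G,H$ refer to its rescaling by $s$. Using $z_{2\gamma}=g_\gamma+2z_\gamma$, its objective value minus $F(s)$ equals
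\begin{multline*}
\sum_{\alpha\in\Omega}\tilde T_\alpha^2\,g_{a_\alpha}+\eta\sum_{\gamma\in V}w_\gamma s^{2\gamma}g_\gamma\\
+2\Big(\sum_{\alpha\in\Omega}\tilde T_\alpha(\tilde T_\alpha-T^\epsilon_\alpha)\,z_{a_\alpha}
+\eta\sum_{\gamma\in V}w_\gamma s^{2\gamma}z_\gamma\Big).
\end{multline*}
By \eqref{eq:near}, the first line is at least $m^2H/2+\eta\omega G/2$. By \eqref{eq:stat}, the second line is unchanged when we subtract from $z$ the linear form $\ell$ of Lemma~\ref{lem:key}. Its absolute value is therefore at most
\[
4\big(\|T_\Omega\|\Lambda\vartheta\sqrt\eta+\eta\tau\big)\Gamma\sqrt{GH}
\ \le\ \tfrac m2\sqrt{\eta\omega GH}\ \le\ \tfrac14m^2H+\tfrac14\eta\omega G,
\]
where we used \eqref{eq:near}, $\eta\le\vartheta\sqrt\eta$ and \eqref{eq:theta}. So the objective value is at least $F(s)+\eta\omega G/4$. By \eqref{eq:G0}, the point $(s^\gamma)_{\gamma\in E}$ is the unique optimal solution. Every other $s'\in(\RR^*)^r$ gives a different point of $\cK$, with value $F(s')$. Hence $s$ is the unique global minimizer of $F$.

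For the error bound, $\xi=O(\sqrt\eta)$ gives $\tilde T-T=J\xi+O(\eta)$. Since also $\epsilon=O(\sqrt\eta)$, equation \eqref{eq:stat} becomes
\[
J_\Omega^T(J_\Omega\xi-\epsilon)=O(\eta).
\]
So $J_\Omega\xi$ is within $O(\eta)$ of the orthogonal projection of $\epsilon$ onto the image of $J_\Omega$. It follows that $\|J\xi\|\le\kappa\|J_\Omega\xi\|\le\kappa\|\epsilon\|+O(\eta)$.

(ii) This is the usual two-point argument. Choose $\xi$ with $\|J_\Omega\xi\|=1$ and $\|J\xi\|=\kappa$, and let $T^\pm:=T(t(\pm h\xi))=T\pm hJ\xi+O(h^2)$. For a suitable $h=\delta-O(\delta^2)$ we have $\|T^\pm_\Omega-T_\Omega\|\le\delta$. So the data $T_\Omega$ can arise from either tensor. Since $\|T^+-T^-\|\ge2\kappa\delta-O(\delta^2)$, any estimate is at distance at least $\kappa\delta-O(\delta^2)$ from one of them.
\end{proof}

\appendix
\section{Additional proofs}

\subsection{Proof of Theorem~\ref{thm:M}}\label{app:M}
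We use three lemmas. The first propagates a point $Ac$ of the observed lattice, at a cost governed by the bit length of $c$. The second finds well-conditioned lattice points whose total cost is small. The third reaches other points by averaging. Since $A$ is a $0/1$ matrix,
\begin{equation}\label{eq:round}
\|Ax\|\le\|Ax\|_1\le r^2\qquad\text{whenever }\|x\|_\infty\le1.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $c\in\ZZ^r$ and let $L\geq 1$ be an integer with $\|c\|_\infty<2^L$. Then $b:=Ac$ lies in a set of at most $1+L(r+1)$ points that satisfies M-propagation with depth $L$. These points have $\ell_1$-norm at most $\|b\|_1+3r^2$.
\end{lemma}
\begin{proof}
Let $\lambda_j:=A\trunc(2^{-j}c)$, so that $\lambda_L=0$ and $\lambda_0=b$. We walk from $b=b-\lambda_L$ to $0=b-\lambda_0$, and take the set of visited points. For $j=L,\dots,1$, first move
\[
b-\lambda_j\ \to\ b-2\lambda_j .
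\]
This is a midpoint move, because $2(b-\lambda_j)-(b-2\lambda_j)=b$ is in the set. The vector $\trunc(2^{1-j}c)-2\trunc(2^{-j}c)$ has entries in $\{0,\pm1\}$. So at most $r$ translations lead on to $b-\lambda_{j-1}$.

By \eqref{eq:round}, the point $b-2\lambda_j$ is within $\ell_1$-distance $2r^2$ of $(1-2^{1-j})b$. The translations that follow it add at most $r^2$. This gives the norm bound.
\end{proof}

Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $A$, and let $R:=8r^3$.

\begin{lemma}\label{lem:basis}
One can compute in polynomial time nonzero vectors $c_1,\dots,c_r\in\ZZ^r$ with $\|c_k\|_\infty\le2R\sqrt r/\sigma_k$ and the following property. The vectors $b_k:=Ac_k$ have $\|b_k\|\le3R$, and the matrix $W$ with columns $b_k$ is invertible with $\|W^{-1}\|\le2/R$.
\end{lemma}
\begin{proof}
Suppose that $b_1,\dots,b_{k-1}$ have been chosen. Let $P$ be the orthogonal projector onto
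\[
\{c\in\RR^r:\langle Ac,b_l\rangle=0\text{ for all }l<k\}.
\]
This space has dimension at least $r-k+1$, so $\|AP\|\ge\sigma_k$ by the Courant--Fischer theorem. Let $p$ be a column of $P$ that maximizes $\|Ap\|$. Then $\|p\|\le1$ and $\|Ap\|\ge\sigma_k/\sqrt r$. Choose $j\in\ZZ$ with $R\le2^j\|Ap\|\le2R$, and set $c_k:=\trunc(2^jp)$. Then $\|c_k\|_\infty\le2^j\le2R\sqrt r/\sigma_k$.

By \eqref{eq:round}, $\|b_k-2^jAp\|\le r^2=R/(8r)$. Hence $7R/8\le\|b_k\|\le3R$, and $|\langle b_k,b_l\rangle|\le3R^2/(8r)$ for $l<k$. By Gershgorin's theorem, the eigenvalues of $W^TW$ are at least $(49/64-3/8)R^2\ge R^2/4$.

Each step consists of rational linear algebra on $A$ and on integer vectors of norm at most $3R$, so it takes polynomial time.
\end{proof}

Let $K$ be the power of two with $48r^5\le K<96r^5$, and let
\[
U:=\{0\}\cup\{\pm e_i:i\in[r]\}\cup\{\pm b_k:k\in[r]\},\qquad KU:=\{Ku:u\in U\}.
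\]

\begin{lemma}\label{lem:tree}
Let $v$ be a sum of fewer than $K$ nonzero elements of $U$, taking at most $p$ distinct values. One can add to $KU$ at most $p\log_2K$ integer points of its convex hull so that the resulting set contains $v$ and has the following property. Using at most $\log_2K$ midpoint moves, every point can reach $KU$, and $v$ can reach $0$.
\end{lemma}
\begin{proof}
List the summands with equal ones consecutive, and append zeros to obtain $\zeta_1,\dots,\zeta_K$. Note that $\zeta_K=0$. For each dyadic interval $I\subseteq[K]$ let
\[
v_I:=\frac{K}{|I|}\sum_{j\in I}\zeta_j .
\]
This is an integer point of the convex hull of $KU$, and $v_{[K]}=v$. We add all these points. If $\zeta$ is constant on $I$, then $v_I\in KU$ already. The list changes value at most $p$ times, so it is nonconstant on at most $p$ intervals of each of the lengths $2,4,\dots,K$. This gives the count.

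If $I',I''$ are the halves of $I$, then $2v_I-v_{I'}=v_{I''}$. So there is a midpoint move from $v_I$ to the point of either half. Descending to a singleton reaches $KU$, and descending from $[K]$ to $\{K\}$ reaches $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
We first check that Lemma~\ref{lem:tree} applies to $Ke_i$. Let $q:=\trunc(KW^{-1}e_i)$ and $q':=Ke_i-Wq\in\ZZ^r$. By Lemma~\ref{lem:basis},
\[
\|q\|_1\le\frac{2K\sqrt r}{R}\le\frac K4,\qquad
\|q'\|_1\le\sum_k\|b_k\|_1\le3Rr^{3/2}\le\frac K2 .
\]
So $Ke_i=\sum_kq_kb_k+\sum_lq'_le_l$ is a sum of fewer than $K$ nonzero elements of $U$, with at most $2r$ distinct values. The lemma also applies to each $\rho\in Q$, with $p=|\supp\rho|$, because $\|\rho\|_1\le r^2<K$.

Let $L_k$ be the least integer with $2^{L_k}>K\|c_k\|_\infty$. Let $S$ be the union of the following sets and of their negatives:
\begin{itemize}
\item the sets given by Lemma~\ref{lem:walk} for $Kb_k=A(Kc_k)$, $k\in[r]$;
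\item the sets given by Lemma~\ref{lem:tree} for $Ke_i$, $i\in[r]$, and for each $\rho\in Q$.
\end{itemize}
Moves remain valid when a set is enlarged or negated. Points from sets of the first kind, including $\pm Kb_k$, reach $0$ by Lemma~\ref{lem:walk}. The points $\pm Ke_i$ reach $0$ by Lemma~\ref{lem:tree}. So every point of $KU$ reaches $0$, and all remaining points reach $KU$. Hence $S$ satisfies M-propagation with depth
\[
\mu:=2\log_2K+\max_kL_k .
\]

We have $2^{L_k}\le2K\|c_k\|_\infty\le4KR\sqrt r/\sigma_k$. Since $1/\sigma_r=\|A^{-1}\|$, this gives $2^\mu\le r^{O(1)}\|A^{-1}\|$. Since $\prod_k\sigma_k=|\det A|\ge1$, it also gives
\[
\sum_kL_k\le r\log_2(4KR\sqrt r)=O(r\log r).
\]
So the sets of the first kind have $O(r^2\log r)$ points in total. Those of the second kind add at most $(2r^2+\sum_{\rho\in Q}|\supp\rho|)\log_2K$ points to $KU$. Finally, all points have $\ell_1$-norm at most $3KR\sqrt r+3r^2=O(r^9)$, and every step of the construction takes polynomial time.
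\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}\label{app:random}
\begin{proof}
(i) If unique recovery fails, Proposition~\ref{prop:unique} gives a tensor $\pm s^{(1)}\otimes\dots\otimes s^{(d)}$, with sign vectors $s^{(k)}$, that equals $1$ on $\Omega$ but not everywhere. We may assume that $s^{(k)}$ has $j_k\le n_k/2$ negative entries. The tensor is not constant, so $j:=\max_kj_k\ge1$. The fraction of its entries equal to $1$ is at most
\[
\tfrac12\Big(1+\prod_k(1-2j_k/n_k)\Big)\le1-j/n_{\max}.
\]
For each $j$ there are at most $2\prod_k(n_k+1)^j\le2N^{2j}$ such tensors. So the failure probability is at most
\[
2\sum_{j\ge1}N^{2j}\exp(-j\nu/n_{\max})\le2\sum_{j\ge1}N^{-j}=\frac2{N-1}.
\]

(ii) If $\beta\in\PSR(\Omega)$, then either $\beta$ was sampled or it was added by a square. In the second case there are two different samples $\alpha,\alpha'$ with $\alpha_k\in\{\alpha'_k,\beta_k\}$ in every mode $k$. For each ordered pair of samples this has probability at most $2^d/N$. A union bound finishes the proof.
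\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
\begin{proof}
Suppose that $\beta\notin\PSR(\Omega)$. We first build a feasible point for the all-ones tensor with $X_{\beta,\beta}<1$. Let $x$ be the indicator vector of $\PSR(\Omega)$. For $\alpha\ne\alpha'$ set
\[
X_{\alpha,\alpha'}:=
\begin{cases}
x_{\beta_2}&\text{if }a_\alpha+a_{\alpha'}=a_{\beta_1}+a_{\beta_2}\text{ for some }\beta_1\in\Omega,\ \beta_2\in\NN,\\
0&\text{if there is no such pair.}
\end{cases}
\]
To see that this is well defined, take two such pairs $(\beta_1,\beta_2)$ and $(\beta'_1,\beta'_2)$. Each has distinct members, as $\alpha\ne\alpha'$. If the pairs share a tuple, they are equal as sets, so either $\beta_2=\beta'_2$ or both lie in $\Omega$. Otherwise they form a square, and the SR rule gives $x_{\beta_2}=x_{\beta'_2}$. All square constraints hold, since $X_{\alpha,\alpha'}$ depends only on $a_\alpha+a_{\alpha'}$.

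Diagonal entries occur in no square constraint. Let $X_{\alpha,\alpha}$ be $1$ for $\alpha\in\Omega$, $1/2$ for $\alpha=\beta$, and $4N$ otherwise. In the matrix $\left(\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right)$, the rows and columns indexed by $\Omega$ repeat the first one. They may therefore be deleted when checking that it is PSD. The principal submatrix on the first index and $\beta$ is $\diag(1,1/2)$. Its Schur complement has order at most $N$, and it differs from $4N$ times the identity by at most $3$ in each entry. So it is positive definite, and $(x,X)$ is feasible.

Now let $T_\alpha:=\theta^{|\{k:\alpha_k\ne\beta_k\}|}$, where $0<\theta<1$ and $8N\theta^2\sum_\alpha w_\alpha<w_\beta$. This is a rank-one tensor that does not depend on $\Omega$. The point with entries $T_\alpha x_\alpha$ and $T_\alpha T_{\alpha'}X_{\alpha,\alpha'}$ is feasible for $T$. Its objective value is at most
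\[
\frac{w_\beta}2+4N\theta^2\sum_\alpha w_\alpha<w_\beta\le\sum_\alpha w_\alpha T_\alpha^2 .
\]
So the moments of $T$ are not optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}
\begin{proof}
Let $p:=\lfloor d^2/(8\log_2d)\rfloor$. Suppose that a mask with exponents $a_1,\dots,a_r$ has a tight scheme with $|E|\le p$. Following \cite{Gri,Sch}, let $Z$ be the smallest subset of $E$ that contains $E\cap2\ZZ^r$ and all $a_j$, and is closed under the rule
\[
u+v\in Z,\quad v+v'\in Z\quad\Longrightarrow\quad u+v'\in Z
\]
for $u,v,v'$ in a common block. On each block, $u+v\in Z$ is an equivalence relation, so its $0/1$ matrix is PSD. The indicator vector of $Z$ is therefore feasible for the all-ones tensor, and it has the same objective value as $y\equiv1$. Tightness forces $Z=E$. In particular, $e_1,\dots,e_r\in Z$.

Modulo two, the rule adds two vectors already obtained. Hence there is a list in $\FF_2^r$ that starts with $0,a_1,\dots,a_r$, continues with $p$ terms that are each a sum of two earlier terms, and contains every $e_i$. Here we pad with $0+0$ if necessary. Record the positions of the summands and of the $e_i$. This record expresses each $e_i$ in terms of the $a_j$ modulo two. So it determines $A^{-1}$ modulo two, and hence the $0/1$ matrix $A$. As $r=d+1$, for large $d$ the number of records is at most
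\[
(p+r+1)^{2p+r}\le(d^2)^{2p+r}\le2^{d^2/2+O(d\log d)} .
\]

On the other hand, the exponents $a_\alpha$, $\alpha\in[2]^d$, form an affine hyperplane of $\FF_2^{r}$ that misses the origin. It contains $2^d\,|\mathrm{GL}_d(\FF_2)|\ge2^{d^2}$ ordered bases. By Proposition~\ref{prop:unique}, these are the orderings of the masks of size $r$ with unique recovery, and each such mask has $r!$ orderings. So the fraction of these masks that have a tight scheme with $|E|\le p$ is at most $2^{-d^2/2+O(d\log d)}$.
\end{proof}

\end{document}
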